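# The Fastest Communication Pattern for Distributed Block Projections on Large Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed block Kaczmarz methods, each agent forms a convex combination of available estimates and projects it onto a block of equations. This paper determines the best convergence exponent over all communication patterns for consistent Gaussian systems with aspect ratio $m/n\to\alpha>1$. The dimension tends to infinity first, with the number $K$ of equal blocks fixed. As the number of agents then grows, the optimal error reduction per $K$ rounds tends to $e^{-\Gamma(\alpha)}$, where
$$\Gamma(\alpha)=(\alpha-\sqrt\alpha)\,q,\qquad q=1-e^{-\sqrt\alpha\,q},\quad q>0.$$
The lower bound on the error covers directed and time-varying graphs, delays, and rules that depend on the data. It is approached by a predefined pattern in which agents relay their estimates and only rarely average them. All-to-all averaging in every round has the smaller exponent $(\sqrt\alpha-1)^2$, even though messages are assumed to cost nothing. The ratio of the two exponents tends to $2$ as $\alpha\downarrow1$.

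## 1. Introduction

A large system $Ax=b$ can be solved over a network by dividing its rows among agents, which alternate between averaging and projecting. Exponential convergence is known for time-varying graphs [2], asynchronous updates [3] and random networks [4]. Cao et al. [5] give an error bound and simulations that favor networks of high degree and small diameter.

Yin and Wang [1] let agents project onto small sub-blocks and communicate only at predefined events. They test the method on sparse random systems with $m/n$ between 10 and 17. In one experiment, lengthening the communication interval from 1 to 70 lowers the iteration count from about 3700 to about 1600. They explain the cost of frequent communication by congestion. This raises a question that the convergence theorems do not address:

*If messages were free and instantaneous, which communication pattern would be fastest on a random system, and how fast would it be?*

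Related work analyzes particular ways of combining projections. For single Gaussian rows, the guarantee of Strohmer and Vershynin [6] corresponds to the exponent $(\sqrt\alpha-1)^2/2$ per pass. Averaging of parallel steps is studied in [7]. Recht and Ré [8] conjectured an inequality between mean products sampled with and without replacement, which fails in general [9]. Yun, Sra and Jadbabaie [10] asked whether reusing one shuffle is better than reshuffling. Closest in method, De Sa et al. [11] use free projections to analyze the shuffle-once order on Gaussian data. For first-order methods, average-case optimality has been studied through orthogonal polynomials [12]. Here the optimization is over convex combinations of noncommuting products, and we know of no earlier determination of its value.

Our contributions, all for the Gaussian model of Section 2, are as follows.

Firstly, we prove an explicit speed limit for every pattern. It also applies to adaptive event triggering, which [1] proposes as future work.

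Secondly, we construct a periodic pattern that approaches this limit as the number of agents grows. If each agent has enough sub-blocks, the pattern can use the equal-weight averaging rule of [1]. Infrequent averaging [13] and rotating work among processors [14] are known devices. What is new is their optimal combination and its exact exponent.

Thirdly, we show that a pattern close to the limit must make its estimates revisit blocks at nearly constant intervals. We also bound the exponents of fixed undirected networks and of patterns that never average.

Throughout, $\|\cdot\|$ is the Hilbert space norm or the induced operator norm, and $[z]_K\in\{0,\dots,K-1\}$ is the residue of $z$ modulo $K$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 evaluates the formulas. The proofs are in the Appendix.

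## 2. Algorithm

### 2.1 The Gaussian Model

Fix $\alpha>1$ and an integer $K\ge3$ with $K>\alpha$. Put
$$\theta=\alpha/K,\qquad p=1-\theta .$$

**Assumption 1.** The matrix $A$ has independent standard normal entries and consists of $K$ blocks $A_i\in\mathbb R^{\lfloor\theta n\rfloor\times n}$. The right-hand side is $b=Ax^*$, and all agents start at $x_0\ne x^*$. The pair $(x_0,x^*)$ is independent of $A$.

Projecting onto block $i$ maps $x$ to $x+A_i^\dagger(b_i-A_ix)$. It multiplies the error $x-x^*$ by $P_i=I-A_i^\dagger A_i$. We write $e=x_0-x^*$.

### 2.2 Communication Patterns

A *round* is the time needed for one block projection. In round $t$, each agent $j$ forms a convex combination of estimates held by any agents before that round. It then applies at most one block projection to obtain $x_j(t)$.

A *pattern* specifies all weights and block choices. It is *predefined* if they are fixed in advance, independently of $n$ and of the data. This includes directed graphs, delays, idle agents and under-relaxation. It also includes every realization of the consistent iteration of [1] with sub-blocks drawn from our partition.

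By induction, every error has the form
$$x_j(t)-x^*=\sum_{\mathbf i}\pi_{\mathbf i}\,P_{\mathbf i}e,\qquad P_{\mathbf i}=P_{i_l}\cdots P_{i_1},\tag{1}$$
where $\pi$ is a probability vector on block sequences $\mathbf i=(i_1,\dots,i_l)$ with $0\le l\le t$.

For a predefined pattern, Lemma 1 below shows that $\max_j\|x_j(t)-x^*\|/\|e\|$ converges in probability to a number $E(t)$ as $n\to\infty$. The *exponent* of the pattern is
$$\limsup_{t\to\infty}\ \frac Kt\log\frac1{E(t)}.$$

### 2.3 The Relay Strategy

Let $K=Nh$, and let agent $j\in\mathbb Z_N$ own the blocks $(j,1),\dots,(j,h)$. Choose a permutation $\sigma$ of $\mathbb Z_N$ and an integer $T\ge1$. The *relay pattern* runs in stages $l=0,1,2,\dots$ of $h$ rounds each.

1. At the start of stage $l$, if $NT$ divides $l$, every agent takes the mean of all $N$ estimates. Otherwise agent $j$ takes the estimate of agent $j-\sigma(l)+\sigma(l-1)$.
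2. Each agent then projects onto its own blocks in order.

Between two averagings, estimate number $d\in\mathbb Z_N$ is at agent $d+\sigma(l)$ during stage $l$. It therefore makes $T$ sweeps through the whole system in a cyclic order of its own.

In [1], an agent always includes its own estimate and uses equal weights. The *equal-weight relay* respects this rule. Put $R=\lceil2\log_2N\rceil$, and replace the round in which a handover occurs by $R$ rounds. In each of them, the receiver averages its current estimate with the one message it received, using weights $1/2$, and projects onto its first block.

## 3. Main Results

### 3.1 The Critical Rate

Let $s=\sqrt{(K-1)\theta/p}$, so that $s\ge\sqrt\alpha>1$. Define $\zeta\in(0,1)$ and $\rho_K$ by
$$\frac{\zeta+\zeta^2+\dots+\zeta^{K-1}}{K-1}=\frac1s,\qquad \rho_K=1-\theta\Big(1-\frac1s\Big)\big(1-\zeta^{K-1}\big).\tag{2}$$
As $K\to\infty$ we have $s\to\sqrt\alpha$. The left side of the first equation is a Riemann sum, so $K\log(1/\zeta)\to u$, the positive root of $(1-e^{-u})/u=1/\sqrt\alpha$. With $q=1-e^{-u}=u/\sqrt\alpha$, this gives
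$$K\log\frac1{\rho_K}\ \longrightarrow\ \Gamma(\alpha):=(\alpha-\sqrt\alpha)\,q=\alpha(1-e^{-u})-u.\tag{3}$$
The number $q$ is the survival probability of a branching process with Poisson$(\sqrt\alpha)$ offspring.

### 3.2 Convergence Results

**Theorem 1.** *Let Assumption 1 hold, and fix $K$ and $t\ge1$. With probability tending to one as $n\to\infty$, every probability vector $\pi$ on block sequences of length at most $t$ satisfies*
$$\Big\|\sum_{\mathbf i}\pi_{\mathbf i}P_{\mathbf i}e\Big\|\ \ge\ \frac{c\,\rho_K^{\,t}}{\sqrt{1+t/K}}\,\|e\|.\tag{4}$$

The bound holds for all $\pi$ simultaneously. It therefore applies to any number of agents, even if they all have access to every block and the pattern is chosen with knowledge of $A$ and $x^*$.

**Theorem 2.** *Fix $\alpha>1$ and $0<\gamma<\Gamma(\alpha)$. There are $T$, $N_0$ and $C_\gamma$ such that every $N\ge N_0$ admits a permutation $\sigma$ with the following property. For each fixed $h\ge1$, under Assumption 1 with $K=Nh$, the relay pattern satisfies*
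$$\max_j\|x_j(t)-x^*\|\le C_\gamma\,e^{-\gamma t/K}\|e\|\qquad\text{for all }t\ge0,$$
*with probability tending to one as $n\to\infty$. If $h\ge(\log N)^2$, the same holds for the equal-weight relay. A uniformly random $\sigma$ has these properties with probability tending to one as $N\to\infty$.*

By **Theorems 1 and 2**, the supremum of the exponents of predefined patterns tends to $\Gamma(\alpha)$ as $N\to\infty$, uniformly in $h$. Adaptivity does not improve this value.

### 3.3 The Structure of Fast Patterns

For a block sequence $\mathbf i$, define
$$\operatorname{irr}(\mathbf i)=\sum_{r<r'}\min\Big\{1,\frac{|r'-r-K|}{K}\Big\},$$
where the sum is over pairs of consecutive occurrences of the same block. This quantity vanishes for a cyclic order.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Theorem 1 remains true with the right side of (4) multiplied by $\exp(cD^2t/K)$, where $D=t^{-1}\sum_{\mathbf i}\pi_{\mathbf i}\operatorname{irr}(\mathbf i)$.*

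*(ii) Let $N=K$. Suppose that in every round the agents average without delay using a fixed stochastic matrix $W$, and agent $j$ projects onto block $j$. If $W$ is reversible with respect to a positive probability vector, the exponent is at most $-K\log\big(1-\theta(1-1/s)^2\big)$. As $K\to\infty$, both this bound and the exponent of uniform all-to-all averaging tend to $(\sqrt\alpha-1)^2$.*

*(iii) A predefined pattern whose weights are all $0$ or $1$ has exponent at most $-\frac K2\log(1-\theta)$, which tends to $\alpha/2$.*

Part (ii) includes equal-neighbor weights on any undirected graph, such as the Pascal-triangle topology of [1].

## 4. Numerical Values

The table evaluates the limiting formulas. It does not report simulations.

| $\alpha=m/n$ | Optimum $\Gamma(\alpha)$ | All-to-all, $(\sqrt\alpha-1)^2$ | Upper bound without averaging, $\alpha/2$ |
|---|---|---|---|
| 2 | 0.31 | 0.17 | 1 |
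| 4 | 1.59 | 1.00 | 2 |
| 10 | 6.50 | 4.68 | 5 |
| 16 | 11.76 | 9.00 | 8 |

The optimum exceeds the all-to-all exponent by the factor $u/(\sqrt\alpha-1)$. Since $\sqrt\alpha=u/(1-e^{-u})$, this factor is always greater than $1$ and tends to $2$ as $\alpha\downarrow1$. For $\alpha\ge6$ we also have $\Gamma(\alpha)>\alpha/2$, so in that range the occasional averaging cannot be omitted.

## 5. Conclusion

On large Gaussian systems, projection and averaging obey a sharp speed limit. It is approached by sending the estimates through the data in different fixed cyclic orders and averaging them rarely. Sparse communication can thus reduce the number of rounds even without congestion.

The results have several limitations. The lower bound takes $n\to\infty$ for fixed $K$ and $t$, so it does not cover single-row blocks or the limit $t\to\infty$ at fixed $n$. The two bounds match only as $N\to\infty$. We count rounds rather than total work. Methods with negative weights, such as momentum [15], lie outside the class considered.

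## Appendix: Proof of Theorems

The proof has three components.

1. **State-space model.** In the limit, each projection becomes an averaging operator on a tree, and so preserves positivity.
2. **A potential function.** A geometric mean of weighted sums over the tree shrinks by at most the factor $\rho_K$ under any projection. It plays the role of an antinorm in the theory of the lower spectral radius [22].
3. **A bound for cyclic sweeps.** An explicit majorant controls each sweep, and majorants for different orders have small overlap.

### A.1 State-Space Formulation

Let $\mathcal W$ be the set of finite words over $\{1,\dots,K\}$ in which adjacent letters differ, including the empty word $\emptyset$. We work in $\ell^2(\mathcal W,\nu)$, where $\nu(w)=(\theta/p)^{|w|}$.

For each letter $i$, the pairs $\{w,iw\}$ with $w$ not beginning with $i$ partition $\mathcal W$. Let $\mathsf P_i$ be the orthogonal projection onto the functions that are constant on each pair:
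$$(\mathsf P_if)(w)=(\mathsf P_if)(iw)=pf(w)+\theta f(iw).\tag{5}$$
This operator preserves positivity and the sum $\sum_w\nu(w)f(w)$.

The functions $\delta_w=\nu(w)^{-1/2}\mathbf 1_w$ form an orthonormal basis, and we write $\delta=\delta_\emptyset$. Let $\mathsf L_i\delta_w=\delta_{iw}$ if $w$ does not begin with $i$, and $\mathsf L_i\delta_w=0$ otherwise. Then
$$\mathsf U_i:=\frac{\mathsf P_i-p}{\sqrt{p\theta}}=\mathsf L_i+\mathsf L_i^*+\chi\,\mathsf L_i\mathsf L_i^*,\qquad\chi=\frac{\theta-p}{\sqrt{p\theta}}.\tag{6}$$
For $w=w_1\cdots w_k\in\mathcal W$, put $\mathsf U_w=\mathsf U_{w_1}\cdots\mathsf U_{w_k}$, and define $\mathsf L_w$ in the same way. The $\mathsf U_w$ span the polynomials in the $\mathsf P_i$, and $\mathsf U_w\delta=\delta_w$.

This is the standard model of free projections of trace $p$ [16]. In particular, $X\mapsto\langle\delta,X\delta\rangle$ is a trace on the $C^*$-algebra they generate. For $X,Y$ in this algebra it follows that
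$$\|XY\delta\|\le\|Y\|\,\|X\delta\|.\tag{7}$$

**Lemma 1.** *For every fixed real noncommutative polynomial $F$, the following limits hold in probability as $n\to\infty$:*
$$\frac{\langle e,F(P)e\rangle}{\|e\|^2}\to\langle\delta,F(\mathsf P)\delta\rangle,\qquad\|F(P)\|\to\|F(\mathsf P)\|.$$

*Proof.* Independent orthogonally invariant projections are asymptotically free [16, 17], so $n^{-1}\operatorname{tr}F(P)\to\langle\delta,F(\mathsf P)\delta\rangle$. By rotation invariance, we may take $e$ uniform on the sphere and independent of $A$. Its quadratic form then differs from the normalized trace by a centered term of variance $O(1/n)$. This proves the first limit.

For the second, we use the following theorem of [18]. If a deterministic family converges strongly, meaning in trace and norm for every polynomial, then it converges strongly jointly with independent GOE matrices.

Realize $A_i/\sqrt n$, up to a constant factor, as an off-diagonal corner of a $2n\times2n$ GOE matrix. Its nonzero singular values stay away from zero because $\theta<1$. Hence $P_i$ is, with probability tending to one, a fixed continuous function of $A_i^TA_i/n$. The $P_i$ therefore converge strongly, and their limit was identified above. ∎

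The next lemma is a Haagerup inequality. Its proof follows the usual argument [19, 20], with a hypothesis on individual letters that makes the constant independent of $K$.

**Lemma 2.** *Let $0<\lambda<1$. Suppose that $|f(\emptyset)|\le B$ and*
$$\sum_{|w|=k,\ w_l=i}\nu(w)f(w)^2\le B^2\,\frac\theta p\,\lambda^{k-1}\qquad(1\le l\le k,\ 1\le i\le K).$$
*Then $\mathsf R_f=\sum_w\nu(w)^{1/2}f(w)\mathsf U_w$, summed by word length, converges in norm. It satisfies $\mathsf R_f\delta=f$ and $\|\mathsf R_f\|\le C(\alpha,\lambda)B$. If $f=S\delta$ for a polynomial $S$ in the $\mathsf P_i$, then $\mathsf R_f=S$.*

*Proof.* Expand $\mathsf U_w$, with $|w|=k\ge1$, using (6). Since $\mathsf L_i^*\mathsf L_j=0$ for $i\ne j$, only the following $2k+1$ types of term remain:
$$\mathsf L_{w_1}\cdots\mathsf L_{w_l}\mathsf L_{w_{l+1}}^*\cdots\mathsf L_{w_k}^*\quad(0\le l\le k),\qquad\chi\,\mathsf L_{w_1}\cdots\mathsf L_{w_l}\mathsf L_{w_l}^*\cdots\mathsf L_{w_k}^*\quad(1\le l\le k).$$
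Summing one type over $w$ gives an operator $\sum_{v,v'}G_{vv'}\mathsf L_v\mathsf L_{v'}^*$, where $v$ and $v'$ have fixed lengths. Its norm is at most $\|G\|$, because $\sum_{|v|=l}\mathsf L_v\mathsf L_v^*\le I$ for each $l$.

For the first kind, the Frobenius norm gives $\|G\|\le B\sqrt{\alpha/p}\,\lambda^{(k-1)/2}$. For the second kind, $G$ is block diagonal with one block for each value of $w_l$. Thus
$$\|G\|\le|\chi|B\sqrt{\theta/p}\,\lambda^{(k-1)/2}\le Bp^{-1}\lambda^{(k-1)/2}.$$
Since $p$ is bounded below in terms of $\alpha$, summing over types and over $k$ proves the bound. The last assertion follows by expanding $S$ in the $\mathsf U_w$. ∎

For $0<\varepsilon<1/s$, the function $\psi_\varepsilon(w)=\varepsilon^{|w|}$ satisfies the hypothesis with $B=1$ and any $\lambda\in[s^2\varepsilon^2,1)$. By (7), every polynomial $S$ in the $\mathsf P_i$ then satisfies
$$\|S\psi_\varepsilon\|\le C(\alpha,\lambda)\,\|S\delta\|.\tag{8}$$

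Call $f$ *decreasing* if $f(v)\le f(w)$ whenever $w$ is a subsequence of $v$. Both $\delta$ and $\psi_\varepsilon$ are decreasing.

**Lemma 3.** *Each $\mathsf P_i$ maps decreasing functions to decreasing functions.*

*Proof.* Let $w^-$ be $w$ with its first letter removed if that letter is $i$, and let $w^-=w$ otherwise. If $w$ is a subsequence of $v$, then $w^-$ is a subsequence of $v^-$, and $iw^-$ is a subsequence of $iv^-$. The claim follows from $(\mathsf P_if)(w)=pf(w^-)+\theta f(iw^-)$. ∎

### A.2 The Potential Function

Write $\rho=\rho_K$, and put
$$\beta=\frac s{K-1}=\frac{\theta}{ps},\qquad\theta_0=\theta-p\beta=\theta\Big(1-\frac1s\Big),\qquad\kappa=\frac{\theta\zeta^K}p .$$
The first equation in (2) says that $\beta(\zeta-\zeta^K)=1-\zeta$. Consequently,
$$1-\theta_0+\theta_0\zeta^{K-1}=\rho,\qquad p+\theta\zeta^K=\rho\zeta.\tag{9}$$
Since $K\ge3$, the strict AM–GM inequality in (2) gives $1/s>\zeta^{K/2}$. Hence $(K-1)\kappa=s^2\zeta^K<1$, and the weights
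$$\mu(w)=\kappa^{|w|}\quad(w\ne\emptyset),\qquad\mu(\emptyset)=\frac{\kappa(1-\theta_0)}{\theta_0\zeta^{K-1}}$$
have a finite sum $Z$.

As $K\to\infty$, we have $(K-1)\kappa\to\alpha e^{-u}$. This limit is also less than one, since $\alpha^{-1/2}=\int_0^1e^{-ux}\,dx>e^{-u/2}$. Each of the positive quantities
$$1-(K-1)\kappa,\quad K\kappa,\quad K\theta_0,\quad\mu(\emptyset),\quad Z,\quad\log s,\quad K\log(1/\zeta),\quad K\log(1/\rho)$$
therefore has a finite positive limit. All of them lie between $c$ and $C$ for every admissible $K$.

For a positive function $f$ with $\sum\nu f<\infty$, define
$$a(f)=\sum_w\beta^{|w|}f(w),\qquad M(\emptyset)=\frac{a(f)}{1+\beta},\qquad M(w)=\sum_{v:\ wv\in\mathcal W}\beta^{|v|}f(wv)\quad(w\neq\emptyset).$$
These sums are finite because $\beta^{|w|}=s^{-|w|}\nu(w)$.

**Lemma 4.** *When $f$ is replaced by $\mathsf P_if$, the function $M$ changes by rule (5), except that on the pair $\{\emptyset,i\}$ the coefficients $(p,\theta)$ are replaced by $(1-\theta_0,\theta_0)$. If $f$ is decreasing, then $M(iw)\le M(w)$ on every pair.*

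*Proof.* For $w\ne\emptyset$, the words $w$ and $iw$ have the same admissible suffixes, so both statements follow term by term.

For the remaining pair, let $X=\sum\beta^{|v|}f(v)$, summed over the words $v$ not beginning with $i$. Then $(1+\beta)M(\emptyset)=X+\beta M(i)$. After the update, both $X$ and $M(i)$ become
$$pX+\theta M(i)=(1-\theta_0)M(\emptyset)+\theta_0M(i),$$
and hence so does $M(\emptyset)$. If $f$ is decreasing, then $M(i)\le X$, which gives $M(i)\le M(\emptyset)$. ∎

**Proposition 1.** *Let $\psi=\psi_\varepsilon$ with $\varepsilon=1/(2s^2)$. Every block sequence $\mathbf i$ of length at most $t$ satisfies*
$$a(\mathsf P_{\mathbf i}\psi)\ge c\,\rho^t\exp\Big(\frac{c\,\operatorname{irr}(\mathbf i)^2}{Kt}\Big).$$

*Proof.* Define the potential
$$\Phi(f)=\frac1Z\sum_w\mu(w)\log M(w).$$
We have $\sum\nu\psi=1+K/(K-1)\le3$. After $r$ projections, $f$ is decreasing, $f(w)\ge\varepsilon^{|w|+r}$, and $M(w)\le3\beta^{-|w|}$. Thus $|\log M(w)|$ grows at most linearly in $|w|$, and the series converges absolutely.

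*Step 1: comparison with $a$.* For $k\ge1$ we have $\sum_{|w|=k}\beta^kM(w)\le a(f)$, and there are at least $(K-1)^k\ge\beta^{-k}$ words of length $k$. So the mean of $M$ over the words of any given length is at most $a(f)$. Jensen's inequality gives
$$\Phi(f)\le\log a(f).\tag{10}$$
For $f=\psi$ we have $M(w)\ge\varepsilon^{|w|}/(1+\beta)$. The mean word length under $\mu/Z$ is at most $(1-(K-1)\kappa)^{-1}$, so $\Phi(\psi)\ge-C$.

*Step 2: one projection.* Apply $\mathsf P_i$, and consider a pair $\{w,iw\}$. Let $y_w=M(iw)/M(w)\in(0,1]$ be its ratio before the update. Set
$$(\vartheta,y_w^*)=\begin{cases}(\theta,\ \zeta^K),&w\ne\emptyset,\\(\theta_0,\ \zeta^{K-1}),&w=\emptyset.\end{cases}$$
The weights were chosen so that $(1-\vartheta)\mu(iw)=\vartheta y_w^*\mu(w)$. By Lemma 4, the pair contributes $\Delta_w(y_w)$ to the change of $Z\Phi$, where
$$\Delta_w(y)=\big(\mu(w)+\mu(iw)\big)\log(1-\vartheta+\vartheta y)-\mu(iw)\log y,\qquad\Delta_w'(y)=\frac{\mu(w)\vartheta\,(y-y_w^*)}{y(1-\vartheta+\vartheta y)}.$$
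The denominator is at most one on $(0,1]$. With $\eta_w=|y_w-y_w^*|$, we obtain
$$\Delta_w(y_w)\ge\Delta_w(y_w^*)+\tfrac12\mu(w)\vartheta\,\eta_w^2 .$$

Let $\mu_1$ be the total weight of the words beginning with $i$, so that $Z=\mu(\emptyset)+K\mu_1$. Separating the pair $\{\emptyset,i\}$ from the others and using (9),
$$\begin{aligned}\sum_w\Delta_w(y_w^*)={}&(\mu(\emptyset)+\kappa)\log\rho-\kappa(K-1)\log\zeta\\&+(K\mu_1-\kappa)\log(\rho\zeta)-(\mu_1-\kappa)K\log\zeta\ =\ Z\log\rho .\end{aligned}$$
Keeping the quadratic terms only for $|w|\le1$ gives
$$\Phi(\mathsf P_if)\ge\Phi(f)+\log\rho+\frac cK\,\xi,\qquad\xi:=\eta_\emptyset^2+\frac1K\sum_{j\ne i}\eta_j^2.\tag{11}$$

*Step 3: return intervals.* Index the quantities in Step 2 by the step at which they occur. Let $r<r'$ be consecutive occurrences of block $j$.

After step $r$, the ratio $M(j)/M(\emptyset)$ equals one. At an intermediate step $l$, it is multiplied by
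$$\frac{p+\theta y_j(l)}{1-\theta_0+\theta_0y_\emptyset(l)}.$$
By (9), the logarithm of this factor differs from $\log\zeta$ by at most $C(\eta_j(l)+\eta_\emptyset(l))/K$. Just before step $r'$, the ratio equals $y_\emptyset(r')$. Therefore
$$|r'-r-K|\log\frac1\zeta\le\Big|\log\frac{y_\emptyset(r')}{\zeta^{K-1}}\Big|+\frac CK\sum_{r<l<r'}\big(\eta_j(l)+\eta_\emptyset(l)\big).$$
Since $\zeta^{K-1}\ge c$ and $K\log(1/\zeta)\ge c$, this implies
$$\min\Big\{1,\frac{|r'-r-K|}K\Big\}\le C\eta_\emptyset(r')+\frac CK\sum_{r<l<r'}\big(\eta_j(l)+\eta_\emptyset(l)\big).$$
Each step $l$ lies inside at most one such interval for each $j\ne i_l$. Summing over the intervals and applying the Cauchy–Schwarz inequality gives
$$\operatorname{irr}(\mathbf i)^2\le Ct\sum_l\xi(l).$$
Now sum (11) along $\mathbf i$ and apply (10). Since $\rho<1$ and $\mathbf i$ has length at most $t$, the proposition follows. ∎

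### A.3 Proof of Theorem 1 and Theorem 3(i)

Let $S=\sum\pi_{\mathbf i}\mathsf P_{\mathbf i}$ and $f=S\psi$. The functional $a$ is linear, so Proposition 1 and Jensen's inequality give
$$a(f)\ge c_1\rho^t\exp(c_1D^2t/K)$$
for some $c_1=c_1(\alpha)>0$.

Split the sum defining $a(f)$ at word length $L$. For the short words, use the Cauchy–Schwarz inequality and $\beta^2p/\theta=1/(K-1)$. For the long words, use $\beta^{|w|}=s^{-|w|}\nu(w)$ and $\sum\nu f\le3$. This gives
$$a(f)\le\sqrt{2L+1}\,\|f\|+3s^{-L}.$$
Choose $L\le C(1+t/K)$ such that $3s^{-L}\le c_1\rho^t/2$. Applying (8) with $\lambda=1/4$, we obtain
$$\|S\delta\|\ge\frac{c\,\rho^t\exp(cD^2t/K)}{\sqrt{1+t/K}}.$$

There are finitely many sequences of length at most $t$. By Lemma 1, the Gram matrix of the vectors $P_{\mathbf i}e/\|e\|$ converges in probability to that of the vectors $\mathsf P_{\mathbf i}\delta$. The corresponding quadratic forms converge uniformly over probability vectors $\pi$. Halving the prefactor proves both statements. ∎

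### A.4 Proof of Theorem 2

Consider a cyclic order in which block $i$ is used at the steps $t\equiv\operatorname{pos}(i)\pmod K$. Define the gaps
$$g(i,i')=[\operatorname{pos}(i)-\operatorname{pos}(i')]_K .$$

**Lemma 5.** *Let $f$ result from applying $T$ sweeps in this order to $\delta$. For every $u'>0$, with $z=e^{-u'/K}$,*
$$0\le f(w)\le e^{-T(\alpha(1-e^{-u'})-u')}\prod_{l=1}^{|w|-1}z^{\,g(w_l,w_{l+1})}.$$

*Proof.* Put $\ell_t(\emptyset)=0$, and for $w\ne\emptyset$ put
$$\ell_t(w)=[t-\operatorname{pos}(w_1)]_K+\sum_lg(w_l,w_{l+1}).$$
Let $r=p/z+\theta z^{K-1}$. We claim that the function obtained after $t$ steps is at most $r^tz^{\ell_t}$. This holds for $t=0$.

Suppose that step $t$ uses block $i$, and consider a pair $\{w,iw\}$. Then
$$\ell_t(iw)=\ell_t(w),\qquad\ell_{t-1}(iw)=\ell_t(w)+K-1,\qquad\ell_{t-1}(w)\ge\ell_t(w)-1 .$$
By (5), $\mathsf P_iz^{\ell_{t-1}}\le rz^{\ell_t}$, and positivity of $\mathsf P_i$ proves the claim. Finally,
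$$r^K=e^{u'}\big(1-\theta(1-e^{-u'})\big)^K\le e^{u'-\alpha(1-e^{-u'})}.\qquad∎$$

*Step 1: parameters.* By (3), we can choose $u'>u$ and $\gamma_1$ such that
$$\gamma<\gamma_1<\gamma_2:=\alpha(1-e^{-u'})-u'.$$
Put $\bar\varphi=(1-e^{-u'})/u'$. Since $u'>u$, we have $\alpha\bar\varphi^2<1$. Fix $\lambda$ with $\max\{\alpha\bar\varphi^2,2/3\}<\lambda<1$.

Let $\tau=\sigma^{-1}$, with values in $\{0,\dots,N-1\}$. Estimate $d$ follows the order
$$\operatorname{pos}_d(j,k)=h\,\tau(j-d)+k,$$
whose gaps we denote by $g_d$. Let $S_d$ be the product of the $\mathsf P_i$ over its $T$ sweeps. From one averaging to the next, the common error is multiplied by the polynomial $S=N^{-1}\sum_dS_d$, evaluated at the $P_i$. Write $f_d=S_d\delta$.

*Step 2: overlap of different orders.* Let $\varphi(x)=e^{-u'[x]_N/N}$, and choose $\sigma$ uniformly at random. For $d\ne d'$ and $x,x'\in\mathbb Z_N$, consider
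$$\frac1N\sum_{j\in\mathbb Z_N}\varphi\big(x-\tau(j-d)\big)\,\varphi\big(x'-\tau(j-d')\big).\tag{12}$$
Its expectation is $\bar\varphi^2+O(1/N)$, and a transposition changes it by at most $4/N$.

By Maurey's inequality [21], a function with this transposition bound deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cN\epsilon^2}$. Take $\epsilon=N^{-1/4}$ and apply a union bound. With probability tending to one, all the sums (12) are at most $\bar\varphi^2+o(1)$, and so are their versions with $\varphi(-\,\cdot)$ in place of $\varphi$. Fix such a $\sigma$.

For distinct blocks $i,i'$ owned by agents $j,j'$, we have
$$z^{g_d(i,i')}\le e^{u'/N}\varphi\big(\tau(j-d)-\tau(j'-d)\big).$$
For $d\ne d'$, consider the $K\times K$ matrix with zero diagonal and off-diagonal entries
$$\frac\theta p\,z^{\,g_d(i,i')+g_{d'}(i,i')}.$$
Its row and column sums are at most $\alpha\bar\varphi^2+o(1)$, uniformly in $h$. They are therefore at most $\lambda$ for large $N$. Apply Lemma 5, and sum over the letters on both sides of position $l$. This gives
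$$\sum_{|w|=k,\ w_l=i}\nu(w)f_d(w)f_{d'}(w)\le e^{-2\gamma_2T}\,\frac\theta p\,\lambda^{k-1}\qquad(d\ne d').\tag{13}$$

*Step 3: equal orders.* For $d=d'$, use Lemma 5 with $\alpha$ in place of $u'$. The corresponding row and column sums are at most
$$\frac\theta p\sum_{g\ge1}e^{-2\alpha g/K}\le\frac1{2p}\le\lambda$$
for large $N$. So (13) also holds for $d=d'$ if $e^{-2\gamma_2T}$ is replaced by $e^{2\alpha T}$.

*Step 4: contraction.* Average over $d$ and $d'$, and note that $f_d(\emptyset)\le e^{-\gamma_2T}$. Lemma 2 gives
$$\|S\|\le C(\alpha,\lambda)\big(e^{-2\gamma_2T}+N^{-1}e^{2\alpha T}\big)^{1/2}.$$
Choose first $T$ and then $N_0$ so that the right side is at most $\frac14e^{-\gamma_1T}$ for $N\ge N_0$.

By Lemma 1, the corresponding $n\times n$ matrix has norm at most $\frac12e^{-\gamma_1T}$ with probability tending to one. The same matrix acts in every period of $KT$ rounds, and the largest error never increases within a period. This proves the theorem for the relay pattern, with $C_\gamma=e^{\gamma_1T}$.

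*Step 5: equal weights.* Suppose a receiver has error $v$ and its message has error $v'$. After the $R$ handover rounds, its error is
$$P\big((1-2^{-R})v'+2^{-R}v\big),$$
where $P$ is the projection for its first block.

In the norm $\max_j\|v_j\|$, the original and modified stage maps are both nonexpansive, and they differ by at most $2^{1-R}$. The two period maps therefore differ by at most $NT2^{1-R}\le2T/N$. For large $N$, the modified period map has norm at most $e^{-\gamma_1T}$.

A period now lasts at most $KT(1+R/h)$ rounds. If $h\ge(\log N)^2$, then $\gamma_1/(1+R/h)\ge\gamma$ for large $N$, which completes the proof. ∎

### A.5 Proof of Theorem 3(ii) and (iii)

*Part (ii).* Let $\mathbf P=\operatorname{diag}(\mathsf P_1,\dots,\mathsf P_K)$. After the first round, the limiting dynamics is given by $\mathbf P(W\otimes I)\mathbf P$. This operator is self-adjoint when the agents are weighted by the reversible distribution.

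Start from the common vector $\psi_\varepsilon$, with $0<\varepsilon<1/s$. On every pair its values are proportional to $(1,\varepsilon)$, so
$$\Lambda:=\frac{\|\mathsf P_j\psi_\varepsilon\|^2}{\|\psi_\varepsilon\|^2}=\frac{(p+\theta\varepsilon)^2}{p+\theta\varepsilon^2}.$$
Let $\bar{\mathsf P}=K^{-1}\sum_j\mathsf P_j$. The Cauchy–Schwarz inequality gives $\|\bar{\mathsf P}\psi_\varepsilon\|\ge\Lambda\|\psi_\varepsilon\|$. Expanding the square and using the symmetry between letters yields
$$\langle\mathsf P_j\psi_\varepsilon,\mathsf P_l\psi_\varepsilon\rangle\ge\frac{K\Lambda-1}{K-1}\,\|\mathsf P_j\psi_\varepsilon\|^2\qquad\text{for all }j,l .$$
The vector $(\mathsf P_j\psi_\varepsilon)_j$ thus has Rayleigh quotient at least $(K\Lambda-1)/(K-1)$. As $\varepsilon\uparrow1/s$,
$$\Lambda\to\Lambda_*:=1-\frac{K-1}K\,\theta\Big(1-\frac1s\Big)^2,\qquad\frac{K\Lambda-1}{K-1}\to1-\theta\Big(1-\frac1s\Big)^2>0 .$$
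For $\varepsilon$ close to $1/s$, the spectral theorem and (8) give $\liminf_tE(t)^{1/t}\ge(K\Lambda-1)/(K-1)$. Letting $\varepsilon\uparrow1/s$ proves the bound.

For all-to-all averaging, agent $j$ has limiting error $\mathsf P_j\bar{\mathsf P}^{\,t-1}\delta$. Put $f(w)=s^{-|w|}$. By (5), $\bar{\mathsf P}f=\Lambda_*f$ on nonempty words, while $(\bar{\mathsf P}f)(\emptyset)=p+\theta/s\le\Lambda_*$. The Schur test gives $\|\bar{\mathsf P}\|\le\Lambda_*$. Since $-K\log\Lambda_*\to(\sqrt\alpha-1)^2$, the two bounds on the exponent have the same limit.

*Part (iii).* Each error in (1) now consists of a single product. By Lemma 3, every function $f$ along this product, starting from $\delta$, is nonnegative and decreasing. Summing over the pairs $\{w,iw\}$ gives
$$\|f-\mathsf P_if\|^2=\theta\sum\nu(w)\big(f(w)-f(iw)\big)^2\le\theta\|f\|^2 .$$
Hence $\|\mathsf P_if\|^2\ge(1-\theta)\|f\|^2$, and $E(t)\ge(1-\theta)^{t/2}$. ∎
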